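\documentclass[preprint,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bTh}{\mathbf{\Theta}}
\newcommand{\hPi}{\hat{\mathbf{\Pi}}}
\newcommand{\hU}{\hat{\mathbf{U}}}
\newcommand{\hL}{\hat{\mathbf{\Lambda}}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\kP}{\kappa_{\mathbf{\Pi}}}
\journal{~}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of Vanishing Error in Mixed Membership sub-Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the mixed membership sub-Gaussian model, each of $n$ observations is a noisy convex combination of $K$ centres. The main theorem of Qing (2026) states that a spectral algorithm recovers all $n$ membership vectors with vanishing $\ell_1$ error. Its proof imports a row-wise eigenspace bound obtained by a long leave-one-out and leave-two-out analysis. We give a short proof from textbook facts. Its key step is deterministic: for a matrix with zero diagonal and well separated leading eigenvalues, each leading eigenvector lies within twice its $i$-th entry, in absolute value, of the leading eigenspace of the $i$-th principal submatrix. The result is a finite-sample bound for general $K$ that needs no incoherence assumption. It yields Qing's theorem, with unchanged hypotheses and conclusion, whenever $K=O(\log n)$. We show that for every faster growth rate of $K$ allowed by the hypotheses the printed statement is false, whichever estimator is used, and we prove a corrected statement that covers those rates.
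\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Mixed membership models describe populations in which an individual is shared among several latent groups. Spectral methods suit these models because the rows of the population eigenvector matrix lie in a simplex whose vertices are the pure individuals \citep{panov2017,mao2021,jin2024}. The vertices can then be found by the successive projection algorithm (SPA), whose stability under noise was established by \citet{gillis2014}.

\citet{qing2026} applied this approach to continuous data with heteroscedastic noise, under the name of the mixed membership sub-Gaussian model (MMSG). The estimator of that paper, called SPG, runs SPA on the leading eigenvectors of the Gram matrix with its diagonal deleted. Theorem~1 there asserts that the $\ell_1$ error vanishes for all individuals simultaneously. Its proof combines two outside results. One is the membership error bound of \citet{mao2021}, which builds on the analysis of SPA. The other, which carries most of the difficulty, is the row-wise eigenspace bound of \citet{cai2021}. That bound requires incoherence, and its proof uses both leave-one-out and leave-two-out copies of the eigenspace.

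Several other works control eigenvectors row by row. \citet{erdos2009} used principal submatrices to prove delocalization for Wigner matrices. \citet{abbe2020} developed leave-one-out analysis for matrices of low expected rank. \citet{zhang2024} gave a deterministic bound on the change in a singular subspace when one column is removed. \citet{bhardwaj2024} exploited the fact that a leave-one-out perturbation occupies a single row and column. The closest work is \citet{abbe2022}, which treats the diagonal-deleted Gram matrix with the same deleted matrices as we use. It proves a finer result, namely a linear approximation of the sample eigenvectors after they have been aligned with the population ones.

We borrow the idea of deleting one individual from this literature, but we observe that SPG needs much less than these theories provide. The sample eigenvectors only have to be close to \emph{some} simplex with barycentric coordinates given by the true memberships, and the eigenvalue equation supplies one directly. The upper bound therefore needs no population eigenvectors, aligning rotations, Davis--Kahan theorem or second deletion. Our contributions are the following.

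\begin{itemize}
\item We prove a finite-sample error bound for SPG (Theorem~\ref{thm:main}). The outside inputs are Weyl's inequality, Cauchy interlacing and three textbook facts about sub-Gaussian variables and nets. The analysis of SPA is included.
\item We deduce Theorem~1 of \citet{qing2026} for $K=O(\log n)$, with all its other parameters free to vary and with two of its three dimension conditions unused. We also obtain a version for arbitrary $K$ (Corollary~\ref{cor:qing}).
\item The printed theorem does not assume $K=O(\log n)$. We show that it is false without this restriction, and that no weaker restriction on $K$ in terms of $n$ suffices (Proposition~\ref{prop:lower}).
\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the two appendices.

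\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|\mb M\|_{2\to\infty}=\max_i\|\mb M_{i,:}\|$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\kappa(\mb M)=\sigma_1(\mb M)/\sigma_K(\mb M)$. The standard basis vectors are $\mb e_i$, and $[n]=\{1,\dots,n\}$. The relation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$. Along a sequence of models, $x\gg y$ means $x/y\to\infty$.

\section{Model Specification}\label{sec:model}
Let $2\le K\le\min\{n,p\}$. The centres are the columns $\boldsymbol\theta_1,\dots,\boldsymbol\theta_K$ of $\bTh\in\mathbb R^{p\times K}$. The memberships are the rows $\bpi_1^\top,\dots,\bpi_n^\top$ of $\bPi\in\mathbb R^{n\times K}$, and each of them is a probability vector.

\begin{defin}[MMSG, \citealp{qing2026}]
The data matrix is
\[
\mb X=\mb P+\mb E\in\mathbb R^{p\times n},\qquad \mb P=\bTh\bPi^\top,
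\]
where the entries of $\mb E$ are independent, have mean zero and have sub-Gaussian norm at most $\eta$. Here $\|\xi\|_{\psi_2}=\inf\{t>0:\mathbb E\exp(\xi^2/t^2)\le2\}$.
\end{defin}

The $i$-th columns of $\mb X,\mb P,\mb E$ are denoted by $\mb x_i,\mb p_i,\beps_i$. We keep the two standing assumptions of \citet{qing2026}: the matrix $\bTh$ has rank $K$, and every component $k$ has a pure individual, that is, an index $i$ with $\bpi_i=\mb e_k$. Set
\[
\Delta=\min_{k\ne\ell}\|\boldsymbol\theta_k-\boldsymbol\theta_\ell\|,\qquad
\kappa=\kappa(\bTh),\qquad \kP=\kappa(\bPi),\qquad d=\max\{n,p\}.
\]
The error of an estimate $\hPi$ is measured by
\[
\mathcal L(\hPi)=\min_{\mathcal P}\max_{i\in[n]}\|\hPi_{i,:}-(\bPi\mathcal P)_{i,:}\|_1,
\]
where $\mathcal P$ ranges over the $K\times K$ permutation matrices.

\section{Estimation Procedure}\label{sec:alg}
Let $\mb G=\mathcal P_{\text{off-diag}}(\mb X^\top\mb X)$, where $\mathcal P_{\text{off-diag}}$ replaces the diagonal by zeros. Let $\hL$ be the diagonal matrix of the $K$ largest eigenvalues of $\mb G$, and let $\hU\in\mathbb R^{n\times K}$ hold corresponding orthonormal eigenvectors. Algorithm~\ref{alg:SPG} recalls the estimator. Its second step is SPA, written in terms of distances instead of residual updates.

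\begin{algorithm}
\caption{SPG \citep{qing2026}}\label{alg:SPG}
\begin{algorithmic}[1]
\State Set $\mb Y=\hU$, with rows $\mb y_1^\top,\dots,\mb y_n^\top$.
\State For $t=1,\dots,K$, let $i_t$ maximize the distance from $\mb y_i$ to $\operatorname{span}\{\mb y_{i_1},\dots,\mb y_{i_{t-1}}\}$, with ties broken in any way.
\State Let $\hat{\mb B}$ have rows $\mb y_{i_1}^\top,\dots,\mb y_{i_K}^\top$, and set $\hat{\mb Z}=\max(0,\mb Y\hat{\mb B}^{-1})$ entrywise.
\State Return $\hPi$ with $\hPi_{i,:}=\hat{\mb Z}_{i,:}/\|\hat{\mb Z}_{i,:}\|_1$.
\end{algorithmic}
\end{algorithm}

Our analysis rests on two observations. First, put $\mb W=\mb G-\mb P^\top\mb P$. When $\hL$ is invertible, the equation $\hU=\mb G\hU\hL^{-1}$ reads
\begin{align}\label{eq:simplex}
\hU=\bPi\mb B+\mb N,\qquad \mb B=\bTh^\top\mb P\hU\hL^{-1},\qquad \mb N=\mb W\hU\hL^{-1}.
\end{align}
Up to the error $\mb N$, the rows of $\hU$ thus lie in the simplex spanned by the rows of $\mb B$. It does not matter that $\mb B$ is random, because Steps 2--4 will be analysed deterministically.

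Second, to bound row $i$ of $\mb N$ we must handle the dependence of $\hU$ on $\beps_i$. Suppose $n>K$. Delete row and column $i$ of $\mb G$, and take orthonormal eigenvectors for the $K$ largest eigenvalues of the remaining submatrix, chosen as a measurable function of that submatrix. Insert a zero in position $i$ of each, and collect them in $\mb H_i\in\mathbb R^{n\times K}$. Neither $\mb H_i$ nor $\mb X\mb H_i$ depends on $\beps_i$. The next lemma shows that the part of $\hU$ outside the range of $\mb H_i$ is as small as a single row of $\hU$.

\begin{lem}\label{lem:delete}
Let $w>0$. Suppose that the $K$ largest eigenvalues of $\mb G$ are at least $3w$ and that the others lie in $[-w,w]$. Then, for every $i\in[n]$,
\[
\|\hU-\mb H_i\mb H_i^\top\hU\|_{\mathrm F}\le2\|\hU_{i,:}\|.
\]
\end{lem}

\section{Theoretical Guarantees}\label{sec:theory}
We begin with the finite-sample bound.

\begin{thm}\label{thm:main}
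There are absolute constants $c,C>0$ with the following property. Put $\tau=K+\log d$ and
\begin{align}\label{eq:rate}
\mathcal E=\kappa^2\kP^5\left(\frac{K^{3/2}}{n}+\frac{\eta\sqrt{K\tau}}{\Delta}+\frac{\eta^2K\sqrt{\tau}}{\Delta^2}\sqrt{\frac pn}\right).
\end{align}
If $\mathcal E\le c$, then with probability at least $1-4d^{-10}$, Algorithm~\ref{alg:SPG} is well defined and $\mathcal L(\hPi)\le C\mathcal E$.
\end{thm}

The hypotheses of \citet{qing2026} involve two further parameters. With $\mb P=\mb V\mb\Sigma\mb U^\top$ a compact singular value decomposition, they are
\[
\beta=\frac{K\sigma_K^2(\bPi)}{n},\qquad
\mu=\max\left\{\frac{np\max_{j,i}\mb P_{ji}^2}{\|\mb P\|_{\mathrm F}^2},\ \frac nK\|\mb U\|_{2\to\infty}^2,\ \frac pK\|\mb V\|_{2\to\infty}^2\right\}.
\]
Theorem~1 of that paper asserts that $\mathcal L(\hPi)=o(1)$ with probability $1-O(d^{-10})$ under the dimension conditions
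\begin{align}\label{eq:dim}
np\gg\mu^2\kappa^8\kP^8K^2\log^4d,\qquad
p\gg\frac{\kappa^8\kP^8}{\beta}K\log^2d,\qquad
n\gg\frac{\mu^{1/3}\kappa^{8/3}\kP^4}{\beta^{2/3}}K\sigma_1^{2/3}(\bPi)
\end{align}
and the separation conditions
\begin{align}\label{eq:sep}
\Delta\gg\frac{\eta\kappa^{7/2}\kP^5\mu^{1/2}}{\beta^{1/2}}\frac{K\sigma_1(\bPi)\sqrt{\log d}}{\sqrt n},\qquad
\Delta\gg\frac{\eta\kappa^2\kP^2\mu^{1/4}}{\beta^{1/2}}\sqrt{\sigma_1(\bPi)\sqrt{K/n}}\,\Big(\frac pn\Big)^{1/4}\sqrt{K\log d}.
\end{align}

\begin{cor}\label{cor:qing}
Assume \eqref{eq:dim} and \eqref{eq:sep}. Then $\mathcal L(\hPi)=o(1)$ with probability at least $1-O(d^{-10})$ in each of the following cases:
\begin{enumerate}
\item[(a)] $K=O(\log n)$;
\item[(b)] $K$ is arbitrary, $n\gg\kappa^2\kP^5K^{3/2}$, and \eqref{eq:sep} holds with $K+\log d$ in place of $\log d$.
\end{enumerate}
In both cases the first two conditions in \eqref{eq:dim} may be dropped.
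\end{cor}

Part (a) is the printed theorem for $K=O(\log n)$. The next result shows that the printed theorem fails beyond this range.

\begin{prop}\label{prop:lower}
Consider any sequence of pairs $(n,K)$ with $\log n\ll K\ll n$, and any estimator $\hPi$ whose rows are probability vectors. There are MMSG models with these values of $(n,K)$ and standard Gaussian noise that satisfy \eqref{eq:dim} and \eqref{eq:sep}, have $\kappa,\kP,1/\beta,\mu,\eta$ bounded, and give
\[
\mathbb P\big(\mathcal L(\hPi)>0.01\big)\ge0.008\qquad\text{for all large }n.
\]
\end{prop}

This applies to SPG, whatever output is assigned to it when one of its steps is undefined. We add three comments.
\begin{itemize}
\item The conditions \eqref{eq:dim} force $K=o(n)$, by \eqref{eq:reduced} below. Fix any growth rate $K=K(n)=o(n)$. Then the printed theorem holds for all choices of the remaining parameters \emph{if and only if} $K=O(\log n)$. Indeed, if $K/\log n$ is unbounded, Proposition~\ref{prop:lower} applies along a subsequence.
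\item The obstruction is that each of the $K$ entries of $\bpi_i$ is observed with noise of order $\eta/\Delta$. A small $\ell_1$ error therefore calls for $\Delta\gg\eta K$, whereas \eqref{eq:sep} may ask only for $\Delta\gg\eta\sqrt{K\log d}$.
\item For bounded $K,\kappa,\kP,\eta$, the rate \eqref{eq:rate} is of order $1/n+\sqrt{\log d}/\Delta+\sqrt{p\log d/n}/\Delta^2$. This recovers the rate in Corollary~1 of \citet{qing2026} and improves its last term by a factor $\sqrt{\log d}$.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}
The vanishing error of SPG follows from the identity \eqref{eq:simplex}, a Cauchy--Schwarz argument that uses the zero diagonal, one concentration bound and an induction over the steps of SPA. The argument proves the theorem of \citet{qing2026} for exactly those growth rates of $K$ for which it is true, and a corrected version for the others. We have not tried to optimize the powers of $\kappa$ and $\kP$ in \eqref{eq:rate}.

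\appendix
\section{Technical Proofs}\label{app:proofs}
Throughout the appendices, $a=\sigma_1(\bTh)$, $s=\sigma_1(\bPi)$ and $\tau=K+\log d$. Since $\Delta\le\|\bTh(\mb e_1-\mb e_2)\|$ and $\bPi\mb 1_K=\mb 1_n$, we have
\begin{align}\label{eq:as}
a\ge\Delta/\sqrt2,\qquad s^2\ge n/K.
\end{align}

\subsection{Proof of Lemma~\ref{lem:delete}}
\begin{proof}
Let $\mb u$ be a column of $\hU$, with eigenvalue $\lambda\ge3w$. Decompose it orthogonally as $\mb u=\mb h+u_i\mb e_i+\mb v$, where $\mb h=\mb H_i\mb H_i^\top\mb u$. Both $\mb h$ and $\mb v$ vanish at coordinate $i$, and they lie in complementary invariant subspaces of the deleted submatrix. Hence $\mb v^\top\mb G\mb h=0$. By Cauchy interlacing, all eigenvalues of the submatrix after the $K$-th are at most $w$, so $\mb v^\top\mb G\mb v\le w\|\mb v\|^2$.

The matrix $\mb G+w\mb I$ is positive semidefinite, and its $(i,i)$ entry is $w$. The Cauchy--Schwarz inequality for this form gives
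\[
|\mb v^\top\mb G\mb e_i|=|\mb v^\top(\mb G+w\mb I)\mb e_i|\le\sqrt{2w\|\mb v\|^2}\,\sqrt w\le2w\|\mb v\|.
\]
Therefore
\[
3w\|\mb v\|^2\le\lambda\mb v^\top\mb u=\mb v^\top\mb G\mb u\le w\|\mb v\|^2+2w|u_i|\,\|\mb v\|.
\]
So $\|\mb v\|\le|u_i|$ and $\|\mb u-\mb h\|\le2|u_i|$. Squaring and summing over the columns proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We take $c\le1$, so that $n>K$ and $\eta\sqrt\tau\le\Delta$. By Lemma~\ref{lem:noise} below, with probability at least $1-4d^{-10}$,
\begin{align}\label{eq:event}
\|\mb W\|\le w\qquad\text{and}\qquad\max_{i\in[n]}\|\mb W_{i,:}\mb H_i\|\le w/s,
\end{align}
where $w=C_1(a^2+\eta as^2\sqrt\tau+\eta^2s\sqrt{p\tau}+\eta^2s^2\tau)$. We work on this event. Put $\lambda_*=\sigma_K^2(\bTh)\sigma_K^2(\bPi)=a^2s^2/(\kappa\kP)^2$ and $\rho=w/\lambda_*$. By \eqref{eq:as} and $\eta\sqrt\tau\le\Delta$,
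\begin{align}\label{eq:rho}
\rho=C_1\kappa^2\kP^2\left(\frac1{s^2}+\frac{\eta\sqrt\tau}{a}+\frac{\eta^2\sqrt{p\tau}}{a^2s}+\frac{\eta^2\tau}{a^2}\right)\le\frac{4C_1\mathcal E}{\sqrt K\,\kP^3}.
\end{align}
In particular, $\rho\le1/8$ if $c$ is small.

The matrix $\mb P^\top\mb P\succeq\sigma_K^2(\bTh)\bPi\bPi^\top$ has rank $K$, and its $K$-th eigenvalue is at least $\lambda_*$. By Weyl's inequality, the $K$ largest eigenvalues of $\mb G$ are at least $\lambda_*-w\ge\max\{\lambda_*/2,3w\}$, and the others lie in $[-w,w]$. (Ordering the eigenvalues by magnitude therefore selects the same $K$ of them.) In \eqref{eq:simplex} we get $\|\mb N\|\le2\rho\le1/2$, so the singular values of $\bPi\mb B=\hU-\mb N$ lie in $[1/2,2]$. Consequently,
\begin{align}\label{eq:B}
\sigma_K(\mb B)\ge\frac1{2s},\qquad\|\mb B\|\le\frac{2}{\sigma_K(\bPi)}=\frac{2\kP}{s}.
\end{align}

Now split $\hU$ along the range of $\mb H_i$. By \eqref{eq:event} and Lemma~\ref{lem:delete},
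\[
\|\mb N_{i,:}\|\le\frac2{\lambda_*}\Big(\|\mb W_{i,:}\mb H_i\|+\|\mb W\|\,\|\hU-\mb H_i\mb H_i^\top\hU\|_{\mathrm F}\Big)\le\frac{2\rho}{s}+4\rho\|\hU_{i,:}\|.
\]
By \eqref{eq:simplex} and \eqref{eq:B}, $\|\hU_{i,:}\|\le2\kP/s+\|\mb N_{i,:}\|$. Since $4\rho\le1/2$, it follows that
\begin{align}\label{eq:N}
\|\mb N\|_{2\to\infty}\le20\rho\kP/s.
\end{align}
Combining \eqref{eq:rho}--\eqref{eq:N}, we obtain
\[
\gamma:=\sqrt K\,\kappa(\mb B)^2\,\frac{\|\mb N\|_{2\to\infty}}{\sigma_K(\mb B)}\le640\sqrt K\,\kP^3\rho\le2560\,C_1\mathcal E.
\]
If $c$ is small, Lemma~\ref{lem:spa} below applies and gives $\mathcal L(\hPi)\le390\gamma\lesssim\mathcal E$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:qing}}
\begin{proof}
We have $\mu\ge1$ because $\|\mb U\|_{\mathrm F}^2=K$, and $\beta\le1$ because $K\sigma_K^2(\bPi)\le\|\bPi\|_{\mathrm F}^2\le n$. Raise the last condition in \eqref{eq:dim} to the power $3/2$, square the second condition in \eqref{eq:sep}, and substitute $\sigma_1(\bPi)=\kP\sqrt{\beta n/K}$ throughout. Dropping the remaining factors $\mu^{1/2}\ge1$ and $\beta^{-1/2}\ge1$ leaves
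\begin{align}\label{eq:reduced}
n\gg\kappa^4\kP^7K,\qquad
\Delta\gg\eta\kappa^{7/2}\kP^6\sqrt{K\log d},\qquad
\Delta^2\gg\eta^2\kappa^4\kP^5K\sqrt{p/n}\,\log d.
\end{align}

In case (b), the last two relations hold with $\tau$ in place of $\log d$, so the last two terms of \eqref{eq:rate} tend to zero. The first term tends to zero by assumption, and Theorem~\ref{thm:main} gives the claim. Case (a) is contained in case (b), because then $\tau=O(\log d)$ and
\[
\frac{\kappa^2\kP^5K^{3/2}}{n}\le\left(\frac{\kappa^4\kP^7}{n}\right)^{5/7}\frac{K^{3/2}}{n^{2/7}}\to0.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
We use the hypercube method of \citet{assouad1983}; see \citet{jin2017} for membership lower bounds in networks. Let $p=\lceil K\log^4n\rceil$, so that $\log d\sim\log n$. Let $\mb D\in\mathbb R^{p\times K}$ have orthonormal columns and entries at most $\sqrt{2/p}$ in absolute value, for instance $K$ columns of the discrete cosine transform. Take $\bTh=K\mb D$ and standard Gaussian noise. Then $\kappa=1$, $\Delta=\sqrt2K$, and we may take $\eta=2$. Let the first $n-1$ individuals be pure, divided in a fixed way as evenly as possible among the components. With $h=\lfloor K/2\rfloor$, let
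\[
\bpi_n=\frac1K\Big(\mb 1_K+\sum_{j=1}^h\omega_j(\mb e_{2j-1}-\mb e_{2j})\Big),\qquad\omega\in\{-1,1\}^h.
\]

We first check the hypotheses, uniformly in $\omega$. The eigenvalues of $\bPi^\top\bPi$ are $n/K+O(1)$, so $\kP\to1$ and $\beta\to1$. The parameter $\mu$ is bounded, because
\[
\mb P_{ji}^2\le\frac{2K^2}p,\qquad\|\mb P\|_{\mathrm F}^2\ge(n-1)K^2,\qquad
\|\mb U_{i,:}\|^2=\bpi_i^\top(\bPi^\top\bPi)^{-1}\bpi_i\le\frac K{\beta n},\qquad
\|\mb V_{j,:}\|^2=\|\mb D_{j,:}\|^2\le\frac{2K}p.
\]
Thus \eqref{eq:dim} and \eqref{eq:sep} reduce to
\[
np\gg K^2\log^4n,\qquad p\gg K\log^2n,\qquad n\gg K,\qquad K\gg\log n,\qquad nK\gg\log^6n,
\]
and all of these hold.

Relabel the columns of $\hPi$ so as to minimize the largest $\ell_1$ error over the first $n-1$ rows. This does not require knowing $\omega$. Let $\tilde{\bpi}$ be the last row after relabelling. If $\mathcal L(\hPi)<1$, the relabelling is the one that attains $\mathcal L(\hPi)$, since any other has error at least $2-\mathcal L(\hPi)>1$ in some pure row. As no error exceeds $2$, in all cases $\|\tilde{\bpi}-\bpi_n\|_1\le2\mathcal L(\hPi)$.

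Now draw $\omega$ uniformly at random. The vectors $\mb f_j=\mb D(\mb e_{2j-1}-\mb e_{2j})/\sqrt2$ are orthonormal, and $\mb f_j^\top\mb x_n\sim N(\sqrt2\,\omega_j,1)$ given $\omega$. The rest of the data, including the part of $\mb x_n$ orthogonal to $\mb f_j$, is independent of $(\omega_j,\mb f_j^\top\mb x_n)$. So every guess of $\omega_j$ is wrong with probability at least $\Phi(-\sqrt2)>0.078$, where $\Phi$ is the standard normal distribution function. Guess $\omega_j=1$ if $\tilde\pi_{2j-1}\ge\tilde\pi_{2j}$, and $\omega_j=-1$ otherwise. A wrong guess forces an $\ell_1$ error of at least $2/K$ in these two coordinates. Hence
\[
2\,\mathbb E\mathcal L(\hPi)\ge\mathbb E\|\tilde{\bpi}-\bpi_n\|_1\ge0.078\cdot\frac{2h}K\ge0.052.
\]
Some fixed $\omega$ therefore has $\mathbb E\mathcal L(\hPi)\ge0.026$. Since $\mathcal L(\hPi)\le2$, this gives $\mathbb P(\mathcal L(\hPi)>0.01)\ge0.008$.
\end{proof}

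\section{Technical Lemmas}\label{app:lemmas}
We use three standard facts \citep[Sections 2.6--2.8, 4.2 and 4.4]{vershynin2018}, in which $C$ is an absolute constant.
\begin{enumerate}
\item[(F1)] Independent mean-zero variables $\xi_j$ satisfy $\|\sum_j\xi_j\|_{\psi_2}^2\le C\sum_j\|\xi_j\|_{\psi_2}^2$.
\item[(F2)] (Bernstein's inequality.) Let $\xi_1,\dots,\xi_q$ be independent with $\|\xi_j\|_{\psi_2}\le b$, and let $t>0$. Then $|\sum_j(\xi_j^2-\mathbb E\xi_j^2)|\le Cb^2(\sqrt{qt}+t)$ with probability at least $1-2e^{-t}$.
\item[(F3)] There is a set $\mathcal N$ of at most $9^r$ unit vectors in $\mathbb R^r$ such that $\|\mb M\|\le2\max_{\mb u\in\mathcal N}|\mb u^\top\mb M\mb u|$ for every symmetric $r\times r$ matrix $\mb M$.
\end{enumerate}

\begin{lem}\label{lem:noise}
Let $n>K$, $m=s^2\tau$ and $M=as+\eta\sqrt p+\eta\sqrt m$. There is an absolute constant $C_1$ such that, for $w=C_1(a^2+\eta\sqrt m\,M)$, the bounds \eqref{eq:event} hold with probability at least $1-4d^{-10}$.
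\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $\mb F\in\mathbb R^{q\times r}$ have independent rows with $\|\mb F_{j,:}\mb u\|_{\psi_2}\le b$ for all unit vectors $\mb u$. Apply (F2) to $\|\mb F\mb u\|^2$ for each $\mb u\in\mathcal N$, with $t=r\log9+11\log d$. By (F3), with probability at least $1-2d^{-11}$,
\begin{align}\label{eq:net}
\|\mb F^\top\mb F-\mathbb E\mb F^\top\mb F\|\lesssim b^2\Big(\sqrt{q(r+\log d)}+r+\log d\Big),\qquad\|\mb F\|\lesssim b\sqrt{q+r+\log d}.
\end{align}
The second bound follows from the first because $\|\mathbb E\mb F^\top\mb F\|\le qb^2$.

We apply \eqref{eq:net} to $\mb E$, to $\mb E^\top\bTh$, and to each of the $n$ single rows $\beps_i^\top\mb X\mb H_i$. In the last case we condition on $(\beps_j)_{j\ne i}$, which determines $\mb X\mb H_i$. By (F1), we may take $b\lesssim\eta$, $b\lesssim\eta a$ and $b\lesssim\eta\|\mb X\mb H_i\|$, respectively. By \eqref{eq:as}, $m\ge n+\log d$. So, outside an event of probability at most $2(n+2)d^{-11}\le4d^{-10}$, we have $\|\mb X\|\le as+\|\mb E\|\lesssim M$ and
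\[
\|\mb E^\top\mb E-\mathbb E\mb E^\top\mb E\|\lesssim\eta^2(\sqrt{pm}+m),\qquad
\|\mb E^\top\bTh\|\lesssim\eta a\sqrt m,\qquad
\max_i\|\beps_i^\top\mb X\mb H_i\|\lesssim\eta M\sqrt\tau.
\]

Since $\mathbb E\mb E^\top\mb E$ is diagonal,
\[
\mb W=\mathcal P_{\text{off-diag}}\big(\mb P^\top\mb E+\mb E^\top\mb P+\mb E^\top\mb E-\mathbb E\mb E^\top\mb E\big)-\operatorname{diag}\big(\|\mb p_1\|^2,\dots,\|\mb p_n\|^2\big).
\]
Deleting the diagonal at most doubles the spectral norm. Moreover $\|\mb E^\top\mb P\|\le s\|\mb E^\top\bTh\|$ and $\|\mb p_i\|\le a$. Hence $\|\mb W\|\lesssim a^2+\eta\sqrt m\,M$.

For $j\ne i$ we have $\mb W_{ij}=\beps_i^\top\mb x_j+\bpi_i^\top\bTh^\top\beps_j$. As row $i$ of $\mb H_i$ is zero,
\[
\|\mb W_{i,:}\mb H_i\|\le\|\beps_i^\top\mb X\mb H_i\|+\|\mb E^\top\bTh\|\lesssim\eta M\sqrt\tau+\eta a\sqrt m\le2\eta\sqrt m\,M/s.\qedhere
\]
\end{proof}

The vertex estimate in the next proof is due, up to constants, to \citet{gillis2014}, and so is the plan of combining strong convexity with induction. We give a compact proof, which also covers the normalization step.

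\begin{lem}\label{lem:spa}
Let $\mb Y=\bPi\mb B+\mb N$, where $\mb B\in\mathbb R^{K\times K}$ is invertible, and suppose that
\[
\gamma=\sqrt K\,\kappa(\mb B)^2\,\|\mb N\|_{2\to\infty}/\sigma_K(\mb B)\le1/650.
\]
Then Steps 2--4 of Algorithm~\ref{alg:SPG} are well defined, and their output satisfies $\mathcal L(\hPi)\le390\gamma$.
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:spa}]
Rescaling $\mb Y$ does not change the output, so assume $\sigma_K(\mb B)=1$. Let $\mb b_k^\top$ be the rows of $\mb B$, and put $L=\|\mb B\|\ge1$, $\nu=\|\mb N\|_{2\to\infty}$ and $\delta=65L^2\nu$. Then $\nu\le\delta\le\sqrt K\delta=65\gamma\le0.1$. We show by induction on $t=0,\dots,K$ that, after relabelling the components,
\begin{align}\label{eq:induct}
\|\mb y_{i_k}-\mb b_k\|\le\delta\qquad\text{for all }k\le t.
\end{align}
Let $\mb B_t$ be $\mb B$ with its first $t$ rows replaced by the selected rows. Then \eqref{eq:induct} implies $\sigma_K(\mb B_t)\ge1-\sqrt K\delta\ge0.9$.

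Suppose \eqref{eq:induct} holds for some $t<K$. Let $\mb Q$ be the orthogonal projector onto $\{\mb y_{i_1},\dots,\mb y_{i_t}\}^\perp$, and put $\mb c_k=\mb Q\mb b_k$. For $k\le t$ we have $\|\mb c_k\|\le\delta\le0.1$. For $k,\ell>t$ with $k\ne\ell$, the vectors $\mb c_k$ and $\mb c_k-\mb c_\ell$ are linear combinations of the rows of $\mb B_t$ in which $\mb b_k$ has coefficient $1$. So the $\mb c_k$ with $k>t$ have norms and mutual distances at least $0.9$.

Let $i=i_{t+1}$ and $\mb r=\mb Q\mb y_i$. Then $\|\mb r-\sum_k\pi_{ik}\mb c_k\|\le\nu$ and $\|\mb r\|\le L+\nu$. The pure individuals take part in the maximization that selects $i$, so $\|\mb c_k\|\le\|\mb r\|+\nu$ for every $k$. In particular, $\|\mb r\|\ge0.8$. Expanding the squares gives
\[
\sum_k\pi_{ik}\|\mb c_k-\mb r\|^2\le(\|\mb r\|+\nu)^2-2\|\mb r\|(\|\mb r\|-\nu)+\|\mb r\|^2=4\nu\|\mb r\|+\nu^2\le5L\nu.
\]
By Markov's inequality, the indices $k$ with $\|\mb c_k-\mb r\|>0.4$ carry total weight at most $32L\nu<1$. Some $\mb c_k$ therefore lies within $0.4$ of $\mb r$. Such a vector has norm at least $0.4$, so $k>t$, and it is unique by the bound on mutual distances. Relabel this $k$ as $t+1$. Then $\pi_{i,t+1}\ge1-32L\nu$, and
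\[
\|\mb y_i-\mb b_{t+1}\|\le\nu+2L\cdot32L\nu\le\delta.
\]
This completes the induction.

Thus $\hat{\mb B}=\mb B_K$ is invertible, and $\|\mb Y-\bPi\hat{\mb B}\|_{2\to\infty}\le\nu+\delta\le2\delta$. For any $i\in[n]$, the $i$-th row $\mb z^\top$ of $\mb Y\hat{\mb B}^{-1}$ then satisfies
\[
\|\mb z-\bpi_i\|_1\le\sqrt K\cdot2\delta/0.9\le3\sqrt K\delta<1.
\]
Replacing $\mb z$ by its positive part $\mb z_+$ does not increase this distance, so $\mb z_+\ne\mb 0$. Normalizing moves $\mb z_+$ by $|1-\|\mb z_+\|_1|\le\|\mb z_+-\bpi_i\|_1$ in the $\ell_1$ norm. The final error is therefore at most $6\sqrt K\delta=390\gamma$.
\end{proof}

\end{document}
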